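# The Complexity of Discrete Robustness in Minor-Closed Classes of Matroids over a Finite Field

Claude

*Autonomous unpublished manuscript*

## Abstract

The *discrete robustness function* of a weighted matroid records how far the weight of a minimum weight base can be raised by removing $k$ elements. Computing it, a task also known as interdiction, is NP-hard for graphic matroids and easy for partition matroids. Frederickson and Solis-Oba asked for the simplest matroids on which it is NP-hard. This question is answered here for every minor-closed class of matroids given by matrices over a fixed finite field. If the class contains the matroids of all planar graphs, the problem is NP-hard. Otherwise it can be solved in polynomial time.

The main step is a proof that minimum spanning tree interdiction is NP-hard on planar graphs with parallel edges, even with unit removal costs and with weights in $\{0,1,2,3\}$. The easy classes have bounded branch-width $t$, and they are handled by an algorithm whose exponent is linear in $t$.

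Three further results are presented: (1) under the Exponential Time Hypothesis the exponent cannot be reduced to $o(t)$, even for planar graphs; (2) with arbitrary removal costs, the easy classes have a fully polynomial approximation scheme, and the hard classes have none unless P = NP; and (3) with unit costs, the problem is solvable in polynomial time on all scheduling matroids, given by their release times and deadlines.

## 1 INTRODUCTION

The robustness function of a minimization problem, introduced by Frederickson and Solis-Oba [7], tells how much an adversary with a given budget can raise the value of an optimal solution. When the solutions are the bases of a matroid and the adversary raises weights continuously at linear cost, the function can be computed in polynomial time from an independence test [7]. When the adversary removes elements, the difficulty depends on the matroid. With unit removal costs, partition matroids yield to dynamic programming, while graphic matroids give an NP-hard problem.

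Frederickson and Solis-Oba asked where the transition takes place, that is, for a characterization of the simplest matroids on which the problem is NP-hard [7, Section 7.2]. We show that, among matroids represented over a finite field and with simplicity measured by the minor order, the answer is the matroids of planar graphs.

### 1.1 The Discrete Model

Let $M$ be a matroid of rank $n$ on a set $E$ of $m$ elements. Each element $e$ has a non-negative rational weight $w(e)$ and removal cost $c(e)$. For $R\subseteq E$, let $\mathit{gain}(R)$ be the smallest weight of a base of $M$ disjoint from $R$, minus the smallest weight of a base of $M$. The gain is infinite if $R$ meets every base. The discrete robustness function is

$$F_M(k)=\max\{\mathit{gain}(R)\mid c(R)\le k\}.$$

The *discrete robustness problem* asks for $F_M(k)$ and a set that attains it. Costs are equal to 1 unless we say otherwise. For the graphic matroid of a connected graph $G$ we write $F_G$.

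Graphs may have parallel edges. For planar graphs this is necessary if the problem is to have any content, because a simple planar graph can be disconnected by removing five edges. Our hard instances cannot be disconnected within the budget, so the convention about infinite gain plays no part in them.

### 1.2 Overview of Results

#### 1.2.1 Planar Graphs

We prove that the discrete robustness problem for minimum spanning trees is NP-hard on planar graphs with weights in $\{0,1,2,3\}$ (Theorem 2.1).

A planar reduction must let two pieces of information cross. We use the weights to do this. The weight of a minimum spanning tree is a sum over thresholds. At each threshold the heavier edges are absent, and the lighter edges that are too expensive to remove can be contracted. Different thresholds therefore see different minors of one planar graph.

Our graph consists of concentric rings crossed by spokes. A spoke passes through a ring at the lowest threshold, where the ring is not yet present. It passes from one ring to the next at the highest threshold, where all the rings have been contracted to a single vertex. At the thresholds in between, the rings are present and are disconnected from one another.

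#### 1.2.2 Minor-Closed Classes

Fix a finite field $\mathbb F$. We solve the problem on matroids of branch-width $t$, given by matrices over $\mathbb F$, in time $f(t)\,m^{2t}$ times a polynomial in the input length, for some function $f$ (Theorem 4.1). With the grid theorem of Geelen, Gerards and Whittle [8], this gives our main result (Theorem 4.3): *on a minor-closed class of matroids represented over $\mathbb F$, the discrete robustness problem is NP-hard if the class contains the matroids of all planar graphs, and it is solvable in polynomial time otherwise.*

With arbitrary costs, the same condition separates the classes that have a fully polynomial approximation scheme from those that have none, assuming P $\ne$ NP. The scheme approximates the gain itself, which is a stronger guarantee than approximating the final weight.

The linear dependence of the exponent on $t$ is best possible under the Exponential Time Hypothesis (ETH). Using more weights in the planar construction, we rule out time $f(t)\,m^{o(t)}$ for every computable $f$ (Theorem 2.2).

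#### 1.2.3 Scheduling Matroids

Preliminary results for some classes of scheduling matroids are mentioned in [7]. These matroids have unbounded branch-width and no single finite field represents them all, so the main theorem does not cover them. We give a polynomial time algorithm for all of them (Theorem 5.1).

### 1.3 Related Work

Lin and Chern [14] proved the problem NP-hard for spanning trees with arbitrary costs. The proof for unit costs in [7] starts from the minimum $k$-cut problem [9]. It does not give NP-hardness for planar graphs, since the NP-hardness of planar $k$-cut is itself an open question, stated for example by Bateni, Farhadi and Hajiaghayi [1]. We know of no earlier NP-hardness proof, with unit costs, for any proper minor-closed class of graphs.

Most later work concerns approximation. For the weight of the final spanning tree, Zenklusen [21] obtained the first constant ratio, Linhares and Swamy [15] obtained 4, and Luo, Wang, Wang and Yu [16] obtained $2+\varepsilon$. For general matroids, Chestnut and Zenklusen [4] give bicriteria results for a related objective, and Weninger and Fukasawa [20] study exact methods. Joret and Vetta [13] show that reducing the rank of a transversal matroid by a given amount is hard.

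Several of our ingredients have precedents. The costs in Section 2 come from fractional spanning forests, the certificates that underlie Cunningham's work on the strength of a graph [5]. The final counting step in Theorem 2.1 is the familiar reduction from the clique problem to a knapsack problem with precedence constraints (see [12]). Dynamic programming on the boundary subspaces of a branch decomposition is used by Hliněný [10]. Cardinal et al. [2] record bottleneck weights across small separators for the Stackelberg spanning tree game. That is a different problem, which they show to be hard on planar graphs and easy for bounded treewidth.

### 1.4 Presentation Overview

Section 2 contains the planar construction and both lower bounds, and it uses no matroid theory. Section 3 collects the facts about matroids that we need. Section 4 gives the algorithm for bounded branch-width and proves the characterization. Section 5 treats scheduling matroids, and Section 6 lists what remains open.

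## 2 Discrete Robustness Problem for Planar Graphs

Let $\kappa(H)$ be the number of components of a graph $H$. Let $G_{\le\tau}$ be the spanning subgraph of $G$ formed by the edges of weight at most $\tau$. We call $\tau$ a *level*. The following is a form of Property 2.1 in [7].

**Property 2.1** *If $G$ is connected and has weights in $\{0,\dots,W\}$, then its minimum spanning trees have weight $\sum_{\tau=0}^{W-1}(\kappa(G_{\le\tau})-1)$.*

**Proof.** Kruskal's algorithm selects exactly $\kappa(G_{\le\tau})-1$ edges heavier than $\tau$. An edge of weight $x$ is counted at $x$ levels. □

### 2.1 The Construction

A *pattern* consists of positive integers $N,h,L$, an $N\times h$ matrix $\theta$ with entries in $\{0,\dots,L\}$, and integer lengths $\ell_1,\dots,\ell_N\ge h$. We put $\theta_{uj}=0$ for $h<j\le\ell_u$.

The graph $G$ of the pattern has four vertices $x^-_{uj},x^+_{uj},y^-_{uj},y^+_{uj}$ for each $1\le u\le N$ and $1\le j\le\ell_u$. It also has a vertex $z_{ji}$ for each $1\le j\le h$ and $1\le i\le L$. Its edges are listed below. The *hard* edges will later be made too expensive to remove.

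| Name | Kind | Endpoints | Weight | Range |
|---|---|---|---|---|
| diamond $D_{uj}$ | soft | all four pairs $x^\pm_{uj}\,y^\pm_{uj}$ | $0$ | $j\le\ell_u$ |
| switch $e_{ji}$ | soft | $y^+_{Nj}\,z_{ji}$ | $i-1$ | $j\le h,\ i\le L$ |
| return | hard | $z_{ji}\,y^-_{1j}$ | $i$ | $j\le h,\ i\le L$ |
| chord | hard | $y^-_{uj}\,y^+_{uj}$ | $\theta_{uj}+1$ | $j\le\ell_u$ |
| arc | hard | $y^+_{uj}\,y^-_{u+1,j}$ | $1$ | $u<N,\ j\le h$ |
| link | hard | $x^+_{uj}\,x^-_{u,j+1}$ | $L+1$ | $j<\ell_u$ |
| rail | hard | $y^-_{uj}\,y^-_{u,j+1}$ | $L+1$ | $j<\ell_u$ |
| guard | hard | parallel to each soft edge | $L+2$ | |

*Spoke* $u$ is the set of edges $D_{u1}\cup\dots\cup D_{u\ell_u}$. For $j\le h$, *ring* $j$ consists of the diamonds $D_{1j},\dots,D_{Nj}$ together with the chords, arcs, switches and returns of index $j$. See Figure 1.

```
         rail    link
          |       |
          |       x+
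          |    /     \
  arc --- y- -chord- y+ --- arc
          |    \     /
          |       x-
          |       |
```

Figure 1: A spoke (vertical) crossing a ring (horizontal). The four slanted edges form the diamond.

**Lemma 2.1** *The graph $G$ is planar, its hard edges form a connected spanning subgraph, and it has a tree decomposition with bags of size at most $8h$.*

**Proof.** Place $y^\pm_{uj}$ at $(4u\pm1,4j)$, place $x^\pm_{uj}$ at $(4u,4j\pm1)$, and place $z_{ji}$ at $(4N+2,\,4j+i/L)$. Read the first coordinate modulo $4N$, so that $y^-_{1j}$ also lies at $(4N+3,4j)$. Draw each edge as a straight segment, using this second position for the returns, and draw each guard beside its soft edge. This is a drawing on a cylinder without crossings, so $G$ is planar.

The chords, arcs and rails connect all the $y$-vertices. The returns attach the $z$-vertices and the guards attach the $x$-vertices.

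Let $B_u$ contain the vertices of $D_{u1},\dots,D_{uh}$, the vertices $y^-_{1j}$ for $j\le h$, and, if $u<N$, the vertices $y^-_{u+1,j}$ for $j\le h$. Arrange $B_1,\dots,B_N$ in a path. Attach to $B_N$ a bag $\{y^+_{Nj},z_{ji},y^-_{1j}\}$ for each switch. Attach to $B_u$ a path of bags, holding the vertices of $D_{uj}\cup D_{u,j+1}$ for $j=h,\dots,\ell_u-1$. No bag has more than $\max\{6h,8\}$ vertices. □

### 2.2 Sets with the Largest Gain per Unit of Cost

For $0\le\tau\le L+1$, let $H_\tau$ be obtained from $G_{\le\tau}$ by contracting its hard edges. Call the switch $e_{ji}$ *idle* at level $\tau$ if $i\le\tau$, that is, if its return has been contracted. Let $H'_\tau$ be $H_\tau$ without the idle switches. A *block* of a graph is a bridge or a maximal 2-connected subgraph, where two parallel edges count as a cycle.

**Lemma 2.2** *The blocks of $H'_\tau$ are as follows.*

1. *For $\tau=0$, each diamond is a 4-cycle and each switch $e_{j1}$ is a bridge.*
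2. *For $1\le\tau\le L$, the diamond $D_{uj}$ is a 4-cycle if $\theta_{uj}\ge\tau$, and otherwise it forms two blocks of two parallel edges. If $\tau<L$, each switch $e_{j,\tau+1}$ is a bridge.*
3. *For $\tau=L+1$, the four diamond edges at $x^+_{uj}$ and $x^-_{u,j+1}$ form a block of parallel edges, for each $j<\ell_u$. So do the two edges at $x^-_{u1}$, and the two edges at $x^+_{u\ell_u}$.*

*Moreover, $\kappa(H'_\tau)=\kappa(H_\tau)$.*

**Proof.** No hard edge has weight 0, which gives (1).

Let $1\le\tau\le L$. Links and rails are absent, so different rings lie in different components, and each diamond with $j>h$ is a component by itself. The arcs are contracted. Without its switches, ring $j$ is therefore a chain of diamonds from $y^-_{1j}$ to $y^+_{Nj}$, in which consecutive diamonds share one vertex. The chord of $D_{uj}$ is contracted exactly when $\theta_{uj}<\tau$. The switch $e_{j,\tau+1}$, if it exists, is the only edge at $z_{j,\tau+1}$, and later switches are absent. This gives (2). Each idle switch joins the two ends of its chain, so deleting the idle switches creates no new component.

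At level $L+1$, all the $y$-vertices and $z$-vertices have become one vertex. All switches are then idle, and they are loops. Each link identifies $x^+_{uj}$ with $x^-_{u,j+1}$, and no other $x$-vertices are identified. This gives (3). □

If a soft edge $e$ lies in a block $B$ of $H'_\tau$, define

$$\mathit{share}_\tau(e)=\frac{|V(B)|-1}{|E(B)|}.$$

This is $1$ for a bridge, $3/4$ for a 4-cycle, and $1/2$ or $1/4$ for two or four parallel edges. If $e$ is not in $H'_\tau$, its share is 0. Give each soft edge the cost

$$c(e)=4\sum_{\tau=0}^{L+1}\mathit{share}_\tau(e).$$

The switch $e_{ji}$ belongs to $H'_\tau$ only for $\tau=i-1$, so it costs 4. An edge of $D_{uj}$ costs

$$3+3\theta_{uj}+2(L-\theta_{uj})+1=2L+4+\theta_{uj},$$

except that the four edges at $x^-_{u1}$ and $x^+_{u\ell_u}$ cost one more. Thus all costs are positive integers, and spoke $u$ has total cost $4\alpha_u$, where

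$$\alpha_u=(2L+4)\,\ell_u+\sum_{j=1}^h\theta_{uj}+1. \tag{1}$$

**Lemma 2.3** *Every set $R$ of soft edges satisfies $\mathit{gain}(R)\le c(R)/4$. Equality holds if and only if*

- *(a) each spoke is contained in $R$ or is disjoint from $R$, and*
- *(b) if $R$ contains spoke $u$, then it contains every switch $e_{ji}$ with $i\le\theta_{uj}$.*

**Proof.** Fix a level $\tau$. Contracting edges outside $R$ does not change the number of components, and $\kappa(H'_\tau)=\kappa(H_\tau)$. Hence

$$\kappa(G_{\le\tau}-R)-\kappa(G_{\le\tau})=\kappa(H_\tau-R)-\kappa(H_\tau)\le\kappa(H'_\tau-R)-\kappa(H'_\tau). \tag{2}$$

Equality holds in (2) exactly when every idle switch outside $R$ has both ends in one component of $H'_\tau-R$.

The number of new components is additive over the blocks $B$ of $H'_\tau$, so

$$\kappa(H'_\tau-R)-\kappa(H'_\tau)=\sum_B\bigl(\kappa(B-R)-1\bigr)\le\sum_{e\in R}\mathit{share}_\tau(e). \tag{3}$$

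To check the inequality, note that a block which loses none or all of its edges contributes the same amount to both sides. Removing $s\in\{1,2,3\}$ edges from a 4-cycle creates $s-1<3s/4$ new components. Removing some but not all of a set of parallel edges creates none. Thus equality holds in (3) exactly when every block is contained in $R$ or is disjoint from it.

By Lemma 2.1 the graph $G-R$ is connected. Summing (2) and (3) over all levels and using Property 2.1 gives $\mathit{gain}(R)\le c(R)/4$, with equality if and only if (2) and (3) are tight at every level.

At level 0 each diamond is a block. At level $L+1$, any two consecutive diamonds of a spoke meet a common block. At every level, a block is either a single switch or a subset of one spoke. Therefore (3) is tight at all levels if and only if (a) holds.

Now assume (a). Inequality (2) is always tight at level 0, where no switch is idle, and at level $L+1$, where the switches are loops. For $1\le\tau\le L$, the two ends of the chain of ring $j$ are disconnected in $H'_\tau-R$ exactly when $R$ contains a spoke $u$ with $\theta_{uj}\ge\tau$. In that case tightness requires $e_{j1},\dots,e_{j\tau}\in R$, and otherwise it requires nothing. Taken over all $\tau$ and $j$, this is condition (b). □

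We now pass to unit costs. Given a positive integer $\beta$, form $G_\beta$ from $G$ by replacing each soft edge $e$ by $c(e)$ parallel copies, and each hard edge by $4\beta+1$ parallel copies. The copies keep their weights. Planarity and the tree decomposition are unaffected, and $G_\beta$ cannot be disconnected by removing $4\beta$ edges.

**Lemma 2.4** *We have $F_{G_\beta}(4\beta)\le\beta$. Equality holds if and only if there are a set $U\subseteq\{1,\dots,N\}$ and integers $d_1,\dots,d_h\in\{0,\dots,L\}$ such that*

$$d_j\ge\theta_{uj}\ \text{ for all } u\in U \text{ and } j\le h,\qquad\text{and}\qquad\sum_{u\in U}\alpha_u+\sum_{j=1}^h d_j=\beta. \tag{4}$$

**Proof.** Remove at most $4\beta$ edges from $G_\beta$, and let $R$ be the set of edges of $G$ that lose all their copies. Then $R$ consists of soft edges and $c(R)\le4\beta$. The weight of a minimum spanning tree rises by $\mathit{gain}(R)\le c(R)/4\le\beta$.

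If it rises by $\beta$, then $c(R)=4\beta$ and $R$ satisfies (a) and (b). Let $U$ index the spokes in $R$, and let $d_j$ be the number of switches of ring $j$ in $R$. These satisfy (4).

Conversely, given a solution of (4), remove all copies of the spokes in $U$ and of the switches $e_{ji}$ with $i\le d_j$. This removes $4\beta$ edges, and by Lemma 2.3 the gain is $\beta$. □

### 2.3 NP-completeness

**Theorem 2.1** *Given a planar graph $G$ with parallel edges, unit costs and weights in $\{0,1,2,3\}$, and given integers $k$ and $\beta$, it is NP-complete to decide whether $F_G(k)\ge\beta$. This remains true when $G$ is $(k+1)$-edge-connected.*

**Proof.** The set of removed edges is a certificate, so the problem is in NP.

Let $\Gamma$ be a simple graph with $h$ vertices and $N\ge1$ edges, and let $2\le q\le h$. It is NP-hard to decide whether $\Gamma$ has a clique on $q$ vertices. Let $\theta$ be the edge-vertex incidence matrix of $\Gamma$, let $L=1$, and let $\ell_u=h$ for all $u$. The largest weight is then $L+2=3$. By (1), every $\alpha_u$ equals $\alpha=6h+3$. Put

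$$\beta=\binom q2\alpha+q,\qquad k=4\beta.$$

The graph $G_\beta$ can be built in polynomial time.

Both $q$ and $\sum_j d_j$ lie between $0$ and $h<\alpha$. So the equation in (4) holds exactly when $|U|=\binom q2$ and $\sum_j d_j=q$. The inequalities in (4) say that $d_j=1$ for both endpoints $j$ of every edge in $U$. Hence (4) has a solution if and only if some $q$ vertices of $\Gamma$ span $\binom q2$ edges. The theorem follows from Lemma 2.4. □

### 2.4 Planar Graphs of Small Treewidth

With more weights, one ring can carry a number in place of a single bit, and few rings suffice. In the *multicolored clique problem*, the vertices of a graph $\Gamma$ are divided into $q$ classes, and one seeks a clique with one vertex in each class. This problem is W[1]-hard with parameter $q$. Under ETH it cannot be solved in time $f(q)\,|V(\Gamma)|^{o(q)}$ for any computable $f$ [3, 6].

**Theorem 2.2** *The discrete robustness problem on planar graphs with parallel edges and unit costs is W[1]-hard when the parameter is the width $t$ of a given tree decomposition. Under ETH it cannot be solved in time $f(t)\,m^{o(t)}$ for any computable function $f$.*

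**Proof.** Take an instance of the multicolored clique problem with $q\ge2$ and at least one edge. We may assume that no edge lies inside a class, and that the vertices of each class are numbered $0,\dots,L$, where $L\ge1$. Let $K=\binom q2$, and number the pairs of classes $0,\dots,K-1$.

The pattern has $h=2q$ columns and one row for each edge $u$ of $\Gamma$. If an endpoint of $u$ is vertex $a$ of class $j$, put

$$\theta_{uj}=a,\qquad\theta_{u,q+j}=L-a.$$

All other entries are 0, so each row sums to $2L$. Let $g(u)$ be the number of the pair of classes joined by $u$, and let $\ell_u=h(K2^K+2^{g(u)})$. By (1),

$$\alpha_u=A+Q\,2^{g(u)},\qquad\text{where } Q=(2L+4)h\ \text{ and }\ A=QK2^K+2L+1.$$

Put $\beta=KA+Q(2^K-1)+qL$.

Suppose that a multicolored clique uses vertex $a_j$ of class $j$. Its edge set $U$, together with $d_j=a_j$ and $d_{q+j}=L-a_j$, solves (4).

Conversely, take a solution of (4) and let $d=\sum_j d_j$. Then $0\le d\le hL<Q$. If $|U|>K$, the left side of the equation is at least $(K+1)A>\beta$. If $|U|<K$, it is less than

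$$(K-1)(A+Q2^K)+Q<KA\le\beta.$$

Hence $|U|=K$. Subtracting $KA$ and reducing modulo $Q$ gives $d=qL$, and then

$$\sum_{u\in U}2^{g(u)}=2^K-1.$$

The number $2^K-1$ is not a sum of fewer than $K$ powers of two. If two terms on the left were equal, we could merge them and obtain such a sum. So the terms are distinct, and $U$ contains exactly one edge for each pair of classes.

Let $a_j^{\max}$ and $a_j^{\min}$ be the largest and smallest vertices of class $j$ that are endpoints of edges in $U$. By (4),

$$d_j+d_{q+j}\ge L+a_j^{\max}-a_j^{\min}.$$

The left sides add up to $qL$, so $a_j^{\max}=a_j^{\min}$ for every $j$. Thus $U$ is the edge set of a multicolored clique.

The graph $G_\beta$ can be built in time $2^{O(q^2)}|V(\Gamma)|^{O(1)}$, and Lemma 2.1 supplies a tree decomposition of width less than $16q$. Both claims follow from Lemma 2.4. □

## 3 Matroid Preliminaries

### 3.1 Minors and Branch-Width

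We write $r$ for the rank function, and refer to [17] for standard terms. A *minor* is obtained by restriction and contraction. A class of matroids is *minor-closed* if it is closed under isomorphism and under taking minors. A matroid is *represented over* a field $\mathbb F$ if its elements are given as vectors over $\mathbb F$ and independence is linear independence. The signed incidence matrix of a graph represents its graphic matroid over every field.

A *branch decomposition* of $M$ is a tree whose leaves are the elements of $E$ and whose other nodes have degree three. Each edge of the tree splits $E$ into two sets $X$ and $E-X$. The *width* of the decomposition is the largest value of

$$r(X)+r(E-X)-r(E)$$

over these splits, and the *branch-width* of $M$ is the smallest possible width. Some authors add 1 to this quantity, which makes no difference here. If a graph has a tree decomposition with bags of size at most $s$, then its graphic matroid has branch-width at most $s$ (see [18]).

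We use two published theorems.

**Theorem 3.1 (Geelen, Gerards and Whittle [8])** *For every finite field $\mathbb F$ and every integer $s$ there is an integer $t$ with the following property. Every matroid representable over $\mathbb F$ with branch-width greater than $t$ has a minor isomorphic to the graphic matroid of the $s\times s$ grid.*

**Theorem 3.2 (Hliněný and Oum [11])** *Fix a finite field $\mathbb F$. Given a matroid represented over $\mathbb F$ with branch-width at most $t$, a branch decomposition of width at most $t$ can be found in time $f(t)$ times a polynomial in the input length, for some function $f$.*

### 3.2 The Gain as a Sum of Ranks

Let $w_1<\dots<w_p$ be the distinct weights, and let $E_i$ be the set of elements of weight at most $w_i$. For a non-negative vector $\delta=(\delta_1,\dots,\delta_p)$ and a set $S\subseteq E$, define

$$\varphi_\delta(S)=\sum_{i=1}^p\delta_i\,r(S\cap E_i).$$

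**Lemma 3.1** *The gain of $R$ is infinite if and only if $\varphi_\delta(E-R)<n$ for $\delta=(0,\dots,0,1)$. Otherwise*

$$\mathit{gain}(R)=\varphi_\delta(E)-\varphi_\delta(E-R)\qquad\text{for }\delta=(w_2-w_1,\dots,w_p-w_{p-1},0).$$

**Proof.** For the first vector, $\varphi_\delta(E-R)=r(E-R)$. If this equals $n$, the greedy algorithm on $E-R$ selects a base with exactly $n-r(E_i-R)$ elements heavier than $w_i$. This base has weight

$$nw_1+\sum_{i<p}(w_{i+1}-w_i)\bigl(n-r(E_i-R)\bigr).$$

Now subtract the same expression for $R=\emptyset$. □

To solve the discrete robustness problem, it therefore suffices to minimize $\varphi_\delta(E-R)$ subject to $c(R)\le k$ for these two vectors $\delta$.

## 4 Minor-Closed Classes over a Finite Field

### 4.1 Matroids of Bounded Branch-Width

Let $M$ be represented over a finite field $\mathbb F$, with $m\ge2$, and let a branch decomposition of width at most $t$ be given. Subdivide one edge of the tree and take the new node as the root. We identify each node with the set $X$ of elements below it.

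Write $\langle S\rangle$ for the linear span of $S$. The *boundary* of $X$ is the subspace

$$\partial X=\langle X\rangle\cap\langle E-X\rangle.$$

Its dimension is $r(X)+r(E-X)-r(E)\le t$.

**Lemma 4.1** *Let $X$ have children $Y$ and $Z$. Let $S\subseteq Y$ and $S'\subseteq Z$, and put $V=\langle S\rangle\cap\partial Y$ and $V'=\langle S'\rangle\cap\partial Z$. Then*

$$r(S\cup S')=r(S)+r(S')-\dim(V\cap V')\qquad\text{and}\qquad\langle S\cup S'\rangle\cap\partial X=(V+V')\cap\partial X.$$

**Proof.** Since $Y$ and $Z$ are disjoint, the space $\langle S\rangle\cap\langle S'\rangle$ lies in both $\partial Y$ and $\partial Z$. It therefore equals $V\cap V'$, which gives the first identity.

Let $x=y+z\in\partial X$, with $y\in\langle S\rangle$ and $z\in\langle S'\rangle$. Then

$$y=x-z\in\langle E-X\rangle+\langle Z\rangle=\langle E-Y\rangle,$$

so $y\in V$. In the same way $z\in V'$. This proves one inclusion in the second identity, and the other is immediate. □

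Fix $\delta$. The *signature* of a set $R\subseteq X$ is the sequence $(V_1,\dots,V_p)$, where

$$V_i=\langle(X-R)\cap E_i\rangle\cap\partial X.$$

The *record* of $R$ consists of its signature, its cost $c(R)$, and its value $\varphi_\delta(X-R)$. One record *dominates* another if the two have the same signature, and the first has no larger cost and no larger value. The algorithm in Figure 2 computes the undominated records. With each record it stores one set that produces it.

> **Algorithm** *merge_up* $(X)$
>
> 1. If $X=\{e\}$, form the records of $\emptyset$ and $\{e\}$, and go to Step 4.
> 2. Let $Y$ and $Z$ be the children of $X$. Call *merge_up*$(Y)$ and *merge_up*$(Z)$.
> 3. For each record $((V_i),\gamma,\phi)$ of $Y$ and each record $((V'_i),\gamma',\phi')$ of $Z$, form the record with signature $((V_i+V'_i)\cap\partial X)_i$, cost $\gamma+\gamma'$, and value $\phi+\phi'-\sum_i\delta_i\dim(V_i\cap V'_i)$.
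> 4. Keep one copy of each record, discard those dominated by another, and output the rest.

Figure 2: Algorithm *merge_up*.

**Lemma 4.2** *Algorithm merge_up$(E)$ determines, for every $k$, a set $R$ that minimizes $\varphi_\delta(E-R)$ subject to $c(R)\le k$. Its running time is $|\mathbb F|^{2t^2}m^{2t}P^2$ times a polynomial in the input length. Here one may take $P=m+1$ if the costs are 1, and $P=1+n\sum_i\delta_i$ if $\delta$ is integral.*

**Proof.** Apply Lemma 4.1 for each $i$. It shows that Step 3 turns the records of $R\subseteq Y$ and $R'\subseteq Z$ into the record of $R\cup R'$. The resulting signature depends only on the two given signatures. When these are fixed, the resulting cost and value are non-decreasing in the given costs and values. By induction, every record output at $X$ comes from a subset of $X$, and the record of every subset of $X$ is dominated by one that is output. At the root this proves correctness.

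A signature is a chain $V_1\subseteq\dots\subseteq V_p$ of subspaces of $\partial X$. Build a basis of $V_p$ by extending bases along the chain, and note the index at which each vector enters. This list determines the signature. After padding with zero vectors, it consists of $t$ pairs, each formed by a vector of $\partial X$ and an index. So there are at most $(|\mathbb F|^t m)^t$ signatures.

Undominated records with the same signature have distinct costs and distinct values, so there are at most $P$ of them. Each of the $m-1$ executions of Step 3 thus handles at most $(|\mathbb F|^t m)^{2t}P^2$ pairs. Each pair takes polynomial time, and Step 4 can be done by sorting, with subspaces written in reduced echelon form. □

Lemmas 3.1 and 4.2 and Theorem 3.2 give the following result.

**Theorem 4.1** *Fix a finite field $\mathbb F$. For a matroid represented over $\mathbb F$, with unit costs and branch-width at most $t$, the discrete robustness problem can be solved for all $k$ at once in time $f(t)\,m^{2t}$ times a polynomial in the input length, for some function $f$.* □

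By Theorem 2.2, the exponent cannot be lowered to $o(t)$ unless ETH fails.

### 4.2 Arbitrary Removal Costs

When costs and weights are both written in binary, the problem contains the knapsack problem already for very simple matroids [7]. We therefore turn to approximation.

**Theorem 4.2** *Fix a finite field $\mathbb F$ and an integer $t$. Let $M$ be represented over $\mathbb F$, with branch-width at most $t$ and with arbitrary non-negative rational costs and weights. For any $k\ge0$ and $0<\varepsilon<1$, a set $R$ with $c(R)\le k$ and $\mathit{gain}(R)\ge(1-\varepsilon)F_M(k)$ can be found in time polynomial in the input length and $1/\varepsilon$.*

**Proof.** Run *merge_up* with $\delta=(0,\dots,0,1)$. This takes polynomial time, and it finds an affordable set of infinite gain if there is one. Assume that there is none. Assume also that $F_M(k)>0$, since otherwise every affordable set is optimal.

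Let $\delta$ be the second vector of Lemma 3.1, and put $\rho_i(R)=r(E_i)-r(E_i-R)$. Then $0\le\rho_i(R)\le n$, and $\mathit{gain}(R)=\sum_i\delta_i\rho_i(R)$ for every affordable $R$.

Let $R^*$ be optimal, and let $\Delta$ be the largest $\delta_i$ with $\rho_i(R^*)>0$. Then $0<\Delta\le F_M(k)$. We try every positive $\delta_i$ as the value of $\Delta$ and keep the best set found. Put

$$\eta=\frac{\varepsilon\Delta}{mn},\qquad\delta'_i=\left\lfloor\frac{\min\{\delta_i,\Delta\}}{\eta}\right\rfloor.$$

The entries of $\delta'$ are integers no larger than $mn/\varepsilon$. So Lemma 4.2 gives, in polynomial time, an affordable set $R$ that maximizes $\sum_i\delta'_i\rho_i(R)$. For the correct value of $\Delta$,

$$\mathit{gain}(R)\ge\eta\sum_i\delta'_i\rho_i(R)\ge\eta\sum_i\delta'_i\rho_i(R^*)\ge\sum_i(\delta_i-\eta)\rho_i(R^*)\ge F_M(k)-\varepsilon\Delta.$$

The last expression is at least $(1-\varepsilon)F_M(k)$. □

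### 4.3 The Characterization

**Theorem 4.3** *Let $\mathbb F$ be a finite field, and let $\mathcal M$ be a minor-closed class of matroids representable over $\mathbb F$. Consider the discrete robustness problem on members of $\mathcal M$, given by matrices over $\mathbb F$.*

1. *If $\mathcal M$ contains the graphic matroid of every planar graph, then the problem is NP-hard, even with unit costs and weights in $\{0,1,2,3\}$. It has no fully polynomial approximation scheme unless* P = NP.
2. *Otherwise, the problem with unit costs is solvable in polynomial time, and the problem with arbitrary costs has a fully polynomial approximation scheme.*

**Proof.** In the first case, the signed incidence matrices of the graphs in Theorem 2.1 are valid inputs, so the problem is NP-hard. On these instances every gain is an integer no larger than $3n$. An approximation scheme with $\varepsilon=1/(3n+1)$ would solve them exactly.

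In the second case, let $H$ be a planar graph whose matroid is not in $\mathcal M$. Every planar graph is a minor of some grid [19]; parallel edges and loops can first be subdivided. Since $\mathcal M$ is minor-closed, no member of $\mathcal M$ has the matroid of a grid containing $H$ as a minor. By Theorem 3.1, the members of $\mathcal M$ have bounded branch-width. Now apply Theorems 4.1 and 4.2. □

A minor-closed class of graphs that omits a planar graph has bounded treewidth [19]. Theorems 2.1 and 4.1 therefore also settle the case of spanning trees.

**Corollary 4.1** *On a minor-closed class of graphs, with parallel edges allowed and unit costs, the discrete robustness problem for minimum spanning trees is NP-hard if the class contains all planar graphs. Otherwise it is solvable in polynomial time.* □

The finite field cannot be dropped from Theorem 4.3. The minors of transversal matroids form a minor-closed class that omits the graphic matroid of $K_4$ [17]. Yet rank reduction is NP-hard for transversal matroids [13]. It becomes a discrete robustness problem on a transversal matroid if we give the elements weight 0 and add sufficiently many elements of weight 1 that are adjacent to every vertex on the other side of the bipartite graph.

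## 5 Scheduling Matroids

In a scheduling matroid, each element $e$ is a unit-time job with a non-empty *window* $I_e$ of consecutive time slots, determined by its release time and deadline. A set of jobs is independent if its members can be assigned to distinct slots within their windows.

Let $T$ be the number of slots. A job with at least $m$ slots in its window can always be placed after all the other jobs. We may therefore shorten each longer window to its first $m$ slots and discard the unused slots, so that $T\le m^2$.

Fix $\delta$. Let $v(e)$ be the sum of $\delta_i$ over all $i$ with $e\in E_i$, and let $\Lambda=\{0\}\cup\{v(e)\mid e\in E\}$. We write $a^+$ for $\max\{a,0\}$.

**Lemma 5.1** *For every set $S$ of jobs,*

$$\varphi_\delta(S)=\min_\pi\Bigl\{\sum_s\pi_s+\sum_{e\in S}\bigl(v(e)-\min_{s\in I_e}\pi_s\bigr)^+\Bigr\}, \tag{5}$$

*where $\pi$ assigns to each slot $s$ a price $\pi_s\in\Lambda$.*

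**Proof.** An independent set $B\subseteq S$ has $v(B)=\sum_i\delta_i|B\cap E_i|\le\varphi_\delta(S)$, and the greedy algorithm attains equality. So $\varphi_\delta(S)$ is the largest $v$-weight of a matching between the jobs in $S$ and the slots. Linear programming duality for bipartite matching gives (5), with $\pi$ ranging over all non-negative vectors.

Take an optimal $\pi$ with as few distinct prices outside $\Lambda$ as possible, and suppose that $\lambda$ is such a price. Move all the prices equal to $\lambda$ together. The objective changes linearly until they reach a member of $\Lambda$ or another price. By optimality its slope is zero. We can therefore lower these prices until that happens, which contradicts the choice of $\pi$. □

The problem is now a joint minimization over $R$ and $\pi$. We solve it by the standard device of splitting an interval at a slot of smallest price. Every job whose window contains that slot pays a known amount, and the remaining jobs lie wholly on one side of it.

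For an interval $J$ of slots, let $E(J)$ be the set of jobs whose windows lie in $J$. For $\lambda\in\Lambda$ and $0\le j\le k$, let $C(J,\lambda,j)$ be the minimum of

$$\sum_{s\in J}\pi_s+\sum_{e\in E(J)-R}\bigl(v(e)-\min_{s\in I_e}\pi_s\bigr)^+$$

over all $R\subseteq E(J)$ with $|R|\le j$, and all prices on $J$ that lie in $\Lambda$ and are at least $\lambda$. For the empty interval the value is 0.

For $s\in J$ and $\mu\in\Lambda$, list the numbers $(v(e)-\mu)^+$ for the jobs $e\in E(J)$ with $s\in I_e$. Let $\mathit{pay}(J,s,\mu,j)$ be their sum after the $j$ largest have been dropped, or 0 if there are at most $j$ of them. Let $J_{<s}$ and $J_{>s}$ be the parts of $J$ on the two sides of $s$.

**Lemma 5.2** *For non-empty $J$,*

$$C(J,\lambda,j)=\min\bigl\{\mu+\mathit{pay}(J,s,\mu,j_0)+C(J_{<s},\mu,j_1)+C(J_{>s},\mu,j_2)\bigr\},$$

*where $s\in J$, the price $\mu\in\Lambda$ is at least $\lambda$, and $j_0,j_1,j_2$ are non-negative integers with sum $j$.*

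**Proof.** Take an optimal pair $(R,\pi)$, and let $s$ be a slot of smallest price $\mu$. The set $E(J)$ is the disjoint union of $E(J_{<s})$, $E(J_{>s})$, and the jobs whose windows contain $s$. Each surviving job of the last kind pays $(v(e)-\mu)^+$, and all prices on both sides of $s$ are at least $\mu$. Dividing the budget according to $R$ shows that the left side is at least the right side.

Conversely, fix $s,\mu,j_0,j_1,j_2$. Combine optimal solutions for the two sides, put $\pi_s=\mu$, and remove the jobs dropped in $\mathit{pay}(J,s,\mu,j_0)$. Then $\mu$ is the smallest price in $J$, so this feasible solution has exactly the stated value. □

**Theorem 5.1** *With unit costs, the discrete robustness problem on a scheduling matroid given by its windows can be solved in polynomial time. The number of arithmetic operations is $O(T^3m(m+k^2))$.*

**Proof.** We may assume $k\le m$. By Lemma 5.1, the minimum of $\varphi_\delta(E-R)$ over $|R|\le k$ is $C(\{1,\dots,T\},0,k)$.

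Evaluate the recurrence in order of increasing interval length. There are $O(T^3m)$ triples $(J,s,\mu)$. With the jobs sorted by $v$, all values of $\mathit{pay}$ for one triple take $O(m)$ operations. The best divisions of all budgets take $O(k^2)$ operations, by combining the three terms two at a time. The condition $\mu\ge\lambda$ is handled by running minima over $\Lambda$. An optimal set $R$ is recovered by tracing back the choices, and Lemma 3.1 completes the proof. □

## 6 Conclusions

### 6.1 Summary of Results

Among minor-closed classes of matroids represented over a finite field, planar graphs are the only obstruction to solving the unit-cost discrete robustness problem in polynomial time. Four distinct weights make the planar problem NP-hard. Every class that omits a planar graph has a polynomial time algorithm. Its exponent is linear in the branch-width, and under ETH this dependence cannot be improved in general. Scheduling matroids lie outside this setting, and they also admit a polynomial time algorithm.

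### 6.2 Directions for Future Research

Our crossing uses three levels, and hence four weights. We have not settled whether the planar problem is NP-hard with two or three weights. The case of two weights includes the question about planar $k$-cut raised in [1].

We also have no characterization for arbitrary minor-closed classes of matroids. Scheduling matroids show that large branch-width need not cause hardness, and transversal matroids show that hardness can arise without large planar minors. A criterion that accounts for both examples would complete the answer to the question of Frederickson and Solis-Oba.

## References

[1] M. Bateni, A. Farhadi, and M. Hajiaghayi, *Polynomial-time approximation scheme for minimum k-cut in planar and minor-free graphs*, Proceedings of SODA, 2019. arXiv:1811.04052.

[2] J. Cardinal, E.D. Demaine, S. Fiorini, G. Joret, I. Newman, and O. Weimann, *The Stackelberg minimum spanning tree game on planar and bounded-treewidth graphs*, Journal of Combinatorial Optimization, 25 (2013), pp. 19–46.

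[3] J. Chen, X. Huang, I.A. Kanj, and G. Xia, *Strong computational lower bounds via parameterized complexity*, Journal of Computer and System Sciences, 72 (2006), pp. 1346–1367.

[4] S.R. Chestnut and R. Zenklusen, *Interdicting structured combinatorial optimization problems with {0,1}-objectives*, Mathematics of Operations Research, 42 (2017), pp. 144–166.

[5] W.H. Cunningham, *Optimal attack and reinforcement of a network*, Journal of the ACM, 32 (1985), pp. 549–561.

[6] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, *Parameterized Algorithms*, Springer, 2015.

[7] G.N. Frederickson and R. Solis-Oba, *Robustness analysis in combinatorial optimization*, manuscript.

[8] J. Geelen, B. Gerards, and G. Whittle, *Excluding a planar graph from GF(q)-representable matroids*, Journal of Combinatorial Theory, Series B, 97 (2007), pp. 971–998.

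[9] O. Goldschmidt and D.S. Hochbaum, *A polynomial algorithm for the k-cut problem for fixed k*, Mathematics of Operations Research, 19 (1994), pp. 24–37.

[10] P. Hliněný, *Branch-width, parse trees, and monadic second-order logic for matroids*, Journal of Combinatorial Theory, Series B, 96 (2006), pp. 325–351.

[11] P. Hliněný and S. Oum, *Finding branch-decompositions and rank-decompositions*, SIAM Journal on Computing, 38 (2008), pp. 1012–1032.

[12] D.S. Johnson and K.A. Niemi, *On knapsacks, partitions, and a new dynamic programming technique for trees*, Mathematics of Operations Research, 8 (1983), pp. 1–14.

[13] G. Joret and A. Vetta, *Reducing the rank of a matroid*, Discrete Mathematics and Theoretical Computer Science, 17 (2015), pp. 143–156.

[14] K. Lin and M. Chern, *The most vital edges in the minimum spanning tree problem*, Information Processing Letters, 45 (1993), pp. 25–31.

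[15] A. Linhares and C. Swamy, *Improved algorithms for MST and metric-TSP interdiction*, Proceedings of ICALP, 2017.

[16] J. Luo, C. Wang, C. Wang, and W. Yu, *Two (2+ε)-approximation algorithms for minimum spanning tree interdiction*, arXiv:2611.24526, 2026.

[17] J.G. Oxley, *Matroid Theory*, second edition, Oxford University Press, 2011.

[18] N. Robertson and P.D. Seymour, *Graph minors. X. Obstructions to tree-decomposition*, Journal of Combinatorial Theory, Series B, 52 (1991), pp.153–190.

[19] N. Robertson, P.D. Seymour, and R. Thomas, *Quickly excluding a planar graph*, Journal of Combinatorial Theory, Series B, 62 (1994), pp. 323–348.

[20] N. Weninger and R. Fukasawa, *Interdiction of minimum spanning trees and other matroid bases*, arXiv:2407.14906, 2024.

[21] R. Zenklusen, *An O(1)-approximation for minimum spanning tree interdiction*, Proceedings of FOCS, 2015.
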